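\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\Reg{\mathrm{Reg}}
\def\tr{\operatorname{tr}}
\def\clip{\operatorname{clip}}
\def\sign{\operatorname{sign}}
\def\Ot{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Multi-Task Learning with Corrupted Tasks\\ Is Equivalent to Gaussian Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for online multi-task learning leave two questions open: 1) whether the gain from sharing survives when some tasks are controlled by an adversary; 2) what such robustness costs in computation. We answer both for convex Lipschitz losses, adversarial data with bounded second moments, any number of corrupted tasks, and every symmetric model of task relatedness. Up to logarithmic factors, the minimax regret on the clean tasks is a Gaussian width. The best regret attainable in polynomial time is the best bound on the same Gaussian process that can be certified in polynomial time. Both directions of this equivalence are black-box reductions. For low-rank relatedness, corrupted tasks are statistically free, and they are also computationally free when a constant fraction of the tasks is clean. For smaller fractions we give a polynomial-time rate that is optimal under a low-degree hardness hypothesis. Under the planted clique conjecture, there is a convex model in which sharing helps by a polynomial factor, but no efficient robust learner gains a polynomial factor over learning each task alone.
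\end{abstract}

\section{Introduction}

Online multi-task learning (OMTL) serves $m$ related prediction tasks from a stream of examples. Relatedness is expressed by requiring the comparator $W=[w^1,\ldots,w^m]\in\R^{d\times m}$ to lie in a set $\K$, typically a nuclear norm ball. When the instances are spread over many directions, joint learning has much smaller regret than separate learning \cite{cavallanti,kakade,foster}.

Yang and Li \cite{yangli} place each task on its own worker and point out a danger of sharing: adversarial noise on some tasks can damage the structure on which the others rely. Their algorithm DROM counters this with a capped loss. Its regret bound is $O(m\sqrt T)$, summed over all tasks, which is also the order obtained without communication. Whether the clean tasks keep the benefit of sharing is left unresolved. We study this question directly. In round $t$ one task $i_t$ receives an instance $x_t$, predicts $\hat y_t\in\R$ and suffers a loss $\ell_t(\hat y_t)$. An unknown set $H\subseteq[m]$ of workers is clean, and the rest behave arbitrarily. We want to control
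\begin{equation}\label{regret}
\Reg_s=\max_{S\subseteq H,\ |S|\le s}\ \max_{W\in\K}\ \sum_{t:\,i_t\in S}\big[\ell_t(\hat y_t)-\ell_t(\ip{w^{i_t}}{x_t})\big].
\end{equation}
A bound on the total regret does not control (\ref{regret}), because gains on corrupted tasks can hide losses on clean ones.

Robust OMTL has been approached by adding task-specific components to a low-rank model \cite{yang2017}, again with guarantees on the total regret. Methods for outlier rounds pay for each corrupted round \cite{vanerven}, so one corrupted task can cost order $T$. Results on Byzantine or contaminated tasks \cite{li2020,duan,huang,tian} assume that clean data follow a statistical model. The closest work is by Christiano \cite{christiano}, who introduced regret on every honest subset of users and bounded it for finitely many experts. His method stores weights for each expert, and he left efficient online convex optimization in this model as an open problem.

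Our main result identifies this online problem with an offline problem about a single Gaussian matrix. The contributions are as follows:
\begin{enumerate}
\item For every symmetric $\K$, any algorithm that certifies a bound $\Lambda$ on a certain Gaussian process yields a distributed learner with $\Reg_s=\Ot(\sqrt v\Lambda)$, where $v$ bounds the second moments of each task's instances (Theorem~\ref{upper}). The overhead is polynomial, and the data need not be random.
\item Conversely, an efficient learner with regret $R$ yields an efficient certification algorithm with $\Lambda=\Ot(R/\sqrt v)$ (Theorem~\ref{lower}). The two theorems also determine the minimax regret. Under the planted clique conjecture they show that it cannot always be attained efficiently in Christiano's setting.
\item For the nuclear norm ball we compute the minimax rate and a polynomial-time rate, with a matching conditional lower bound (Theorem~\ref{lowrank}).
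\item For random instances we give a deterministic variant that needs one matrix exponential per round and works with fewer than $d$ examples per task (Theorem~\ref{spectral}).
\end{enumerate}
Equivalences between learning and refutation are known for batch learning from i.i.d.\ samples \cite{vadhan,kothari}. To our knowledge, none was known for adversarial regret with corrupted participants. Our learner draws on defensive forecasting \cite{vovk}, coin betting \cite{orabona} and random playout \cite{rakhlin}.

\section{Algorithm}

We make the following assumptions:
\begin{itemize}
\item Each $\ell_t:\R\to\R$ is convex and $1$-Lipschitz. We write $g_t\in[-1,1]$ for a subgradient at $\hat y_t$. Predictions need not come from a matrix in $\K$.
\item Each clean task is active at most $T$ times and satisfies $V_i:=\sum_{t:i_t=i}x_tx_t^\top\preceq vI$. Well-spread unit instances have $v\approx T/d$; a similar condition is used in \cite{wang}.
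\item $\K\ne\{0\}$ is compact and $\K=-\K$. It need not be convex.
\item The server is trusted. Workers outside $H$ send arbitrary messages. The adversary chooses tasks, instances and losses knowing all random draws made so far.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\clip$ for projection onto $[-1,1]$, and $C$ for constants that may change between lines. The notation $\Ot$ hides powers of $\log(dmT/\delta)$, where $\delta\in(0,1/5)$ is a failure probability. Running times count real arithmetic operations and Gaussian draws.

Let $W_S$ be $W$ with its columns outside $S$ set to zero, and let $\Gamma=[\gamma^1,\ldots,\gamma^m]$ be a standard Gaussian $d\times m$ matrix. Define
\[
\K_s=\{W_S:W\in\K,\ |S|\le s\},\quad h(M)=\max_{W\in\K_s}\ip WM,\quad \omega=\E h(\Gamma),\quad D=\max_{W\in\K_s}\sum_i\|w^i\|.
\]
The function $h$ is a seminorm and is $D$-Lipschitz in the Frobenius norm. For $W\in\K_s$ we have $h(\Gamma)\ge\sum_i\ip{w^i}{\gamma^i}_+$, so $D\le\sqrt{2\pi}\,\omega$. A learner is \emph{efficient} if its running time and the ratios $|\hat y_t|/(D\sqrt v)$ are bounded by a polynomial in $d,m,T$.

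\begin{defn}
A \emph{$(\Lambda,\delta)$-test} is a randomized algorithm that rejects $\Gamma$ with probability at most $\delta$, and accepts any fixed matrix $M$ with $h(M)>\Lambda$ with probability at most $\delta$.
\end{defn}

Thus a test refutes the claim that a Gaussian matrix contains a group of related tasks. By Gaussian concentration, evaluating $h$ exactly gives a test with $\Lambda=\omega+D\sqrt{2\log(1/\delta)}$. This may take exponential time.

\begin{remark}
Since $\K$ is general, known task-specific Lipschitz constants and budgets $V_i\preceq\Sigma_i$ are absorbed by a change of variables. Symmetric nonlinear classes are also covered when the inputs are known in advance: let $w^i$ list the predictions on task $i$, and let the instances be basis vectors.
\end{remark}

\subsection{Adversarial Learning}

In each round the server announces a forecast $\mu_t\in[-1,1]$ of $g_t$. Let $r_t=g_t-\mu_t$ be the residual, and let $Z$ have columns $z^i=\sum_{t:i_t=i}r_tx_t$. Each task has two positive numbers $Q_i$ and $K_i$, initially $1$. Given $\epsilon>0$, the prediction and updates for the active task $i$ are
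\begin{equation}\label{local}
\hat y_t=-\frac{\epsilon Q_i\mu_t}{10},\qquad Q_i\leftarrow Q_i\Big(1+\frac{\mu_tg_t}{10}\Big),\qquad K_i\leftarrow K_i\Big(1-\frac{\mu_tr_t}{10}\Big).
\end{equation}
Here $Q_i$ is the wealth from betting on the forecasts, and $K_i$ is the wealth from betting that they are exaggerated. If the forecasts are often large, one of the two must grow.

\begin{lemma}\label{bet}
For any forecasts, any clean task $i$ and any $w\in\R^d$, with $n_w=(w^\top V_iw)^{1/2}$ and $K_i$ at its final value,
\[
\sum_{t:i_t=i}\big[\ell_t(\hat y_t)-\ell_t(\ip w{x_t})\big]\le-\ip w{z^i}+\epsilon+7n_w\sqrt{\log(1+3K_in_w/\epsilon)}.
\]
\end{lemma}

\begin{proof}
All sums are over the rounds of task $i$. Put $E=\sum\mu_t^2$. Telescoping gives $\sum g_t\hat y_t=\epsilon-\epsilon Q_i$. By convexity and Cauchy--Schwarz, the regret is at most
\[
\epsilon-\epsilon Q_i-\sum(r_t+\mu_t)\ip w{x_t}\le-\ip w{z^i}+\epsilon+\big(n_w\sqrt E-\epsilon Q_i\big).
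\]
If the last bracket is nonpositive we are done, so suppose it is positive. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
\log(Q_iK_i)\ge\sum\Big[\frac{\mu_t(g_t-r_t)}{10}-\frac{\mu_t^2(g_t^2+r_t^2)}{100}\Big]\ge\frac E{20}.
\]
Hence $e^{E/20}\le K_in_w\sqrt E/\epsilon\le3K_in_we^{E/40}/\epsilon$. This gives $E\le40\log(3K_in_w/\epsilon)$, and the claim follows.
\end{proof}

\subsection{Defensive Forecasts}

By Lemma~\ref{bet}, the server only needs to keep $h(Z)$ small and every $K_i$ polynomially bounded. The next lemma lets it offset any change in a potential that is linear in the residual.

\begin{lemma}\label{defend}
Let $b\in\R$, $\lambda>0$ and $\mu_t=\clip(10b/(\lambda K_i))$. For every $g_t\in[-1,1]$, the updated value $K_i'$ satisfies $r_tb+\lambda(K_i'-K_i)\le0$.
\end{lemma}

\begin{proof}
The left side equals $r_t(b-\lambda K_i\mu_t/10)$. If the second factor is positive, then $\mu_t=1$ and $r_t\le0$. If it is negative, then $\mu_t=-1$ and $r_t\ge0$.
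\end{proof}

\begin{remark}
Lemma~\ref{defend} does not require $g_t$ to be reported truthfully. The server therefore never has to decide which workers are corrupted.
\end{remark}

\section{Distributed Learning}

Algorithm~\ref{dfom}, called DFOM, turns any test into a potential. The server converts residuals into nearly Gaussian multipliers. It chooses its forecasts so that the matrix built from these multipliers keeps passing the test.

\begin{algorithm}[h]
\caption{DFOM: Defensive Forecasting for Online MTL}\label{dfom}
\begin{algorithmic}[1]
\State {\bf Input}: a $(\Lambda,\delta)$-test, parameters $v$, $T$ and $\epsilon=D\sqrt v/m$
\State {\bf Initialize}: $a^i=0$, $V_i=0$, $Q_i=K_i=1$ for all $i\in[m]$
\For{$t=1,2,\ldots$}
\State {\bf Local-step}: worker $i=i_t$ sends $x_t$
\State {\bf Central-step}: discard the round if $i$ has used $T$ rounds or $V_i+x_tx_t^\top\not\preceq vI$;
\Statex\hspace{3em} otherwise compute $\hat b_t$ and send $\mu_t=\clip\big(10m\hat b_t/(\delta K_i)\big)$
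\State {\bf Local-step}: predict by (\ref{local}), observe $g_t$, update $Q_i$ and send $g_t$
\State {\bf Central-step}: clip $g_t$ (use $0$ if it is missing) and update $K_i$ by (\ref{local});
\Statex\hspace{3em} draw $\xi_t$ and set $a^i\leftarrow a^i+\xi_tx_t$, $\ V_i\leftarrow V_i+x_tx_t^\top$
\EndFor
\end{algorithmic}
\end{algorithm}

The components are specified as follows:
\begin{itemize}
\item \textbf{Potential}: Complete the current state with a fresh $\Gamma$, forming the matrix $A$ with columns $a^i+(vI-V_i)^{1/2}\gamma^i$. Let $\Phi$ be the probability, given the state, that the test rejects $A/\sqrt v$.
\item \textbf{Forecast}: Let $\Phi_t(\xi)$ be the value that $\Phi$ takes after round $t$ if $\xi_t=\xi$. Put $b_t=\frac12\E[\sign(\zeta)\Phi_t(\zeta)]$ with $\zeta\sim N(0,1)$. One run of the test gives an unbiased sample of $b_t$ in $[-\frac12,\frac12]$. The estimate $\hat b_t$ averages $\lceil(mT/\delta)^2\rceil$ such samples.
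\item \textbf{Multiplier}: $\xi_t$ has density $\phi(\xi)(1+\frac12r_t\sign\xi)$, where $\phi$ is the standard normal density. This is a density because $|r_t|\le2$, and its mean is $r_t/\sqrt{2\pi}$.
\end{itemize}
Each round communicates $d+2$ numbers and makes polynomially many calls to the test.

\begin{thm}\label{upper}
Run DFOM with any $(\Lambda,\delta)$-test. Against every adversary, with probability at least $1-5\delta$,
\[
\Reg_s\le C\sqrt v\,\Big(\Lambda+\omega+D\sqrt{\log(m/\delta)}\Big).
\]
\end{thm}

\begin{proof}
We ignore discarded rounds, none of which belongs to a clean task. At most $mT$ rounds remain.

\emph{Step 1: the potential stays small.} Let $\Psi=\Phi+\frac\delta m\sum_iK_i$. Initially $A/\sqrt v=\Gamma$, so $\Psi\le2\delta$. For $\zeta\sim N(0,1)$, the vectors
\[
\zeta x_t+(vI-V_i-x_tx_t^\top)^{1/2}\gamma^i\qquad\text{and}\qquad(vI-V_i)^{1/2}\gamma^i
\]
have the same law. Hence $\E\Phi_t(\zeta)$ equals the value of $\Phi$ before the round, whichever $x_t$ was chosen. Given everything up to the report $g_t$, the expected change of $\Phi$ is therefore exactly $r_tb_t$. By Lemma~\ref{defend} with $b=\hat b_t$ and $\lambda=\delta/m$, the expected change of $\Psi$ is at most $r_t(b_t-\hat b_t)\le2|b_t-\hat b_t|$. This has expectation at most $\delta/(mT)$. So $\E\Psi\le3\delta$ at the end.

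Let $A$ now be the completion of the final state. The definition of a test gives $\Pr(h(A)>\sqrt v\Lambda)\le\E\Phi+\delta$. Markov's inequality gives $\Pr(\sum_iK_i>m/\delta)\le\frac\delta m\E\sum_iK_i$. Thus, with probability at least $1-4\delta$,
\begin{equation}\label{good}
h(A)\le\sqrt v\Lambda\qquad\text{and}\qquad\max_iK_i\le m/\delta.
\end{equation}

\emph{Step 2: from multipliers to residuals.} Put $\Xi=A-Z/\sqrt{2\pi}$. For any fixed $W\in\R^{d\times m}$,
\[
\ip W\Xi=\sum_t\Big(\xi_t-\frac{r_t}{\sqrt{2\pi}}\Big)\ip{w^{i_t}}{x_t}+\sum_i\ip{w^i}{(vI-V_i)^{1/2}\gamma^i}.
\]
The brackets are martingale differences. They are conditionally subgaussian with an absolute constant, because $|\xi_t|$ has the law of $|\zeta|$. Their coefficients are predictable, with sum of squares at most $v\|W\|_F^2$. Given the final state, the second sum is centered Gaussian with variance at most $v\|W\|_F^2$. Therefore $\E e^{\ip W\Xi}\le e^{Cv\|W\|_F^2}$ for all $W$. For such a random matrix, Talagrand's comparison inequality \cite[Section 8.6]{vershynin} states that
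\[
h(\Xi)\le C\sqrt v\,\Big(\omega+\max_{W\in\K_s}\|W\|_F\sqrt{\log(1/\delta)}\Big)
\]
with probability at least $1-\delta$. Together with (\ref{good}), this gives $h(Z)\le C\sqrt v(\Lambda+\omega+D\sqrt{\log(1/\delta)})$.

\emph{Step 3: summing over tasks.} Take $S\subseteq H$ with $|S|\le s$, and $W\in\K$. Sum Lemma~\ref{bet} over $i\in S$ and use $n_{w^i}\le\sqrt v\|w^i\|\le\sqrt vD$. The regret is at most
\[
h(Z)+D\sqrt v+7D\sqrt{v\log(1+3m^2/\delta)}.\qedhere
\]
\end{proof}

\begin{remark}\label{bounded}
To bound the predictions, let a worker freeze $Q_i$ and predict $0$ once $\epsilon Q_i>\epsilon+D\sqrt{vT}$. Its regret is then at most $\epsilon-\epsilon Q_i+D\sqrt{vT}<0$. It can be removed from $S$, so Theorem~\ref{upper} is unaffected. With this rule, $|\hat y_t|\le D\sqrt{vT}$ and $\Reg_s\le2D\sqrt{vT}$ always. For $\delta\le1/T$ the bound then also holds for $\E\Reg_s$.
\end{remark}

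\subsection{From Learners to Tests}

For the converse, simple data suffice. In a \emph{basic instance}, $v$ is an integer and $T=dv$. Each task sees each basis vector of $\R^d$ exactly $v$ times, in a fixed order. The losses are $\ell_t(\hat y)=-y_t\hat y$ with labels $y_t\in\{\pm1\}$ fixed in advance, and every worker follows the protocol. From the viewpoint of a set $S$, the only corruption lies in the labels of the other tasks.

Let $\Theta(y)$ have columns $\theta^i=\sum_{t:i_t=i}y_tx_t$. Let $G_i(y)$ be the expectation of $\sum_{t:i_t=i}y_t\hat y_t$ over the learner's coins. If $\E\Reg_s\le R$ on basic instances, then
\begin{equation}\label{hyp}
\ip{W_S}{\Theta(y)}\le\sum_{i\in S}G_i(y)+R\qquad\text{for all }y,\ W\in\K,\ |S|\le s.
\end{equation}

\begin{thm}\label{lower}
Suppose that a learner satisfies (\ref{hyp}). Then:
\begin{enumerate}
\item[(a)] $\sqrt v\,\omega\le CR\log^{3/2}(2mT)$.
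\item[(b)] If the learner is efficient, there is a $(\Lambda,\delta)$-test with $\Lambda=\Ot(R/\sqrt v)$ that runs in time polynomial in $d,m,T$ and $\log(1/\delta)$.
\end{enumerate}
\end{thm}

\begin{proof}
For uniformly random labels, $\E G_i(y)=0$, because $\hat y_t$ is chosen before $y_t$ is seen.

(a) Let $\omega_0=\max_{|S|\le s}\E\max_{W\in\K}\ip{W_S}\Gamma$. By (\ref{hyp}), $\E\max_W\ip{W_S}{\Theta(y)}\le R$ for each $S$. Replacing the signs by Gaussians turns $\Theta(y)$ into $\sqrt v\,\Gamma$. By the contraction principle, $\sqrt v\,\omega_0\le R\sqrt{2\log(2mT)}$.

Next apply (\ref{hyp}) with $W$ on $\{i\in S:\ip{w^i}{\theta^i}\ge0\}$, and with $-W$ on the rest of $S$. This gives $\sum_{i\in S}|\ip{w^i}{\theta^i}|\le\sum_{i\in S}G_i+2R$. Khintchine's inequality gives $\E|\ip{w^i}{\theta^i}|\ge\|w^i\|\sqrt{v/2}$, so $D\sqrt v\le3R$.

Finally, sort the columns of $W\in\K_s$ by decreasing norm. The $k$th has norm at most $D/k$. The columns of ranks $2^l,\ldots,2^{l+1}-1$ thus form an element of $\K_s$ with at most $2^l$ columns and Frobenius norm at most $D2^{-l/2}$. For a fixed support, the supremum of $\ip\cdot\Gamma$ over such elements has mean at most $\omega_0$ and is $D2^{-l/2}$-Lipschitz. There are at most $(m+1)^{2^l}$ supports. Gaussian concentration and summation over $l$ give
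\[
\omega\le(1+\log_2s)\big(\omega_0+D\sqrt{2\log(m+1)}\big),
\]
which proves (a).

(b) By (\ref{hyp}), the tasks on which the learner gains little contain no related group. We split the input into several noisy copies, as in Gaussian cloning \cite{brennan}, so that every task gains little on some copy.

\emph{Construction.} Let $L=\lceil\log_2(3m/\delta)\rceil$ and $c=\sqrt{2\log(6LmT/\delta)}$. On input $M$, draw independent standard Gaussian matrices $\Gamma_{l,q}$ for $l\le L$ and $q\le v$, with average $\bar\Gamma$. Put
\[
M_{l,q}=M/\sqrt{Lv}+\Gamma_{l,q}-\bar\Gamma.
\]
For each $l$, consider independent labels in which the $q$th occurrence of basis vector $k$ in task $i$ has mean $\clip((M_{l,q})_{ki}/c)$. Let $G_i^l$ be the average of $G_i(y)$ over these labels.

When $M$ is Gaussian, the $M_{l,q}$ are independent standard Gaussian matrices, and $\E G_i^l=0$. With expectations taken in that case, define $\tau_i=2\E(G_i^l)_+=2\E(G_i^l)_-$. Averaging (\ref{hyp}) over $\pm W$ gives $\sum_{i\in S}G_i^l\ge-R$ whenever $|S|\le s$. Applying this to the subset of negative terms shows that $\sum_{i\in S}\tau_i\le2R$.

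Compute estimates $\hat G_i^l$ and $\hat\tau_i$ by simulating the learner. Its predictions are at most $\mathrm{poly}(d,m,T)\cdot R$ in size, since $D\sqrt v\le3R$. By Hoeffding's inequality, polynomially many simulations make all estimates accurate to $R/s$ with probability at least $1-\delta/3$. Set
\[
P_l=\{i:\hat G_i^l\le\hat\tau_i+2R/s\}.
\]
Accept if all entries of all $M_{l,q}$ lie in $[-c,c]$ and $P_1\cup\cdots\cup P_L=[m]$.

\emph{Gaussian input.} The entry condition fails with probability at most $\delta/3$. For each $i$, the events $G_i^l>\tau_i$ are independent over $l$, and each has probability at most $1/2$ by Markov's inequality. When the estimates are accurate, $G_i^l\le\tau_i$ implies $i\in P_l$. So the test rejects with probability at most $2\delta/3+m2^{-L}\le\delta$.

\emph{Fixed input.} The matrix $N_l=v^{-1/2}\sum_q(\Gamma_{l,q}-\bar\Gamma)$ has the law of $\sqrt{1-1/L}\,\Gamma$. With probability at least $1-\delta$, all estimates are accurate and $h(N_l)\le\omega+D\sqrt{2\log(3L/\delta)}$ for all $l$. Suppose this holds and the test accepts. Then no mean was clipped. For $S\subseteq P_l$ with $|S|\le s$, averaging (\ref{hyp}) over the labels gives
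\[
\frac{\sqrt v}c\,\ip{W_S}{M/\sqrt L+N_l}\le\sum_{i\in S}\Big(\tau_i+\frac{4R}s\Big)+R\le7R.
\]
Every $S$ splits into at most $L$ such pieces. Hence
\[
h(M)\le\Lambda:=L^{3/2}\big(7cR/\sqrt v+\omega+D\sqrt{2\log(3L/\delta)}\big),
\]
and $\Lambda=\Ot(R/\sqrt v)$ by (a).
\end{proof}

\begin{cor}\label{equiv}
Let $T=dv$ with $v$ an integer. For every $\K$ and $s$, the minimax value of $\E\Reg_s$ is $\widetilde\Theta(\sqrt v\,\omega)$. For any $\Lambda\ge\omega$, an efficient learner with $\E\Reg_s=\Ot(\sqrt v\Lambda)$ exists if and only if a polynomial-time $(\Ot(\Lambda),1/(6T))$-test exists.
\end{cor}

\begin{proof}
Combine Theorem~\ref{upper}, Remark~\ref{bounded} and Theorem~\ref{lower}. For the first claim use the exact test.
\end{proof}

In Christiano's setting \cite{christiano}, the clean users compete with one common predictor. The next result shows that the optimal regret can be out of reach even when this predictor ranges over a simple polytope. The \emph{planted clique conjecture} says that, for each $\beta'<1/2$, no randomized polynomial-time algorithm distinguishes $G(n,1/2)$, with vanishing error, from the same graph with a clique planted on $\lceil n^{\beta'}\rceil$ random vertices.

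\begin{cor}\label{clique}
Let $d=m$, $T=dv\le\mathrm{poly}(m)$, $s=\lfloor m^\beta\rfloor$ with $0<\beta<1/2$, and
$\K=\{w\mathbf 1^\top:\|w\|_\infty\le1,\ \|w\|_1\le s\}$.
The minimax regret is $\Ot(s^{3/2}\sqrt v)$, and separate learning efficiently attains $\Ot(s^2\sqrt v)$. Under the planted clique conjecture, no efficient learner attains $s^{2-\varepsilon}\sqrt v$ for any fixed $\varepsilon>0$.
\end{cor}

\begin{proof}
Here $h$ is a maximum over at most $(2m)^s(m+1)^s$ matrices of Frobenius norm at most $s$, so $\omega=\Ot(s^{3/2})$. For a single task, $h$ is the sum of the $s$ largest absolute entries. Its exact test is efficient and has level $\Ot(s)$, which gives the bound for separate learning.

For the last claim, take a graph on $2m$ vertices and $\beta<\beta'<1/2$. Form the $\pm1$ adjacency matrix between the two halves of the vertices. Multiply its entries by independent copies of $|\zeta|$. Without a clique, the result has the law of $\Gamma$. With a clique, it contains with high probability an $s\times s$ block of sum at least $s^2/2$. The test of Theorem~\ref{lower}(b), with $\delta=1/m$, would distinguish the two cases.
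\end{proof}

\section{Low-Rank Task Relatedness}

We now take $\K=\{W:\|W\|_*\le B\}$, the structure used in \cite{yangli}. Then $h(M)=B\sigma_s(M)$, where $\sigma_s(M)=\max_{|S|\le s}\|M_S\|$ is the \emph{sparse singular value}. If $m\le d$, the spectral norm already gives an optimal test. Otherwise, fix an integer $j\ge1$ with $d^j\le m\le d^{j+1}$, and let
\[
\Delta=\min\Big\{(m/s)^{1/j},\ \ \sqrt d,\ \ \sqrt d\,\big(\sqrt m/s\big)^{1/(j+1)}\Big\}\ge1.
\]
Constants and powers of logarithms in Theorem~\ref{lowrank} and its lemmas may depend on $j$.

\begin{thm}\label{lowrank}
Let $T=dv$ with $v$ an integer.
\begin{enumerate}
\item[(a)] The minimax regret is $\widetilde\Theta\big(B\sqrt{v(d+s)}\big)$.
\item[(b)] An efficient learner attains $\Ot\big(B\sqrt{v(d+s\Delta)}\big)$.
\item[(c)] Fix $\varepsilon>0$ and let $d\to\infty$ with $v\le\mathrm{poly}(d)$. An efficient learner with regret at most $d^{-\varepsilon}B\sqrt{v(d+s\Delta)}$ would solve, in polynomial time and with vanishing error, the detection problem of Lemma~\ref{lowdeg} with $\lambda=d^\varepsilon$. Polynomials of degree $d^\varepsilon$ have vanishing advantage on that problem.
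\end{enumerate}
\end{thm}

Parts (a) and (b) are unconditional. Part (c) is a lower bound under the hypothesis that this detection problem is hard, as the low-degree method predicts. Table~\ref{compare} compares the rates. The rate in (a) is that of $s$ tasks with no corrupted task present, and (b) matches it whenever $s=\Omega(m)$.

\begin{table}[h]
\centering
\caption{Regret per task up to logarithmic factors, for $v\approx T/d$ and a comparator of constant rank with unit columns.}\label{compare}
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Guarantee holds for & Time & Regret per task\\ \hline\hline
Separate learning & each clean task & polynomial & $\sqrt T$\\ \hline
DROM \cite{yangli} & sum over all tasks & polynomial & $\sqrt T$\\ \hline
Spectral learning \cite{foster} & sum over all tasks & polynomial & $\sqrt{T(1/m+1/d)}$\\ \hline\hline
DFOM, exact test & any $s$ clean tasks & exponential & $\sqrt{T(1/s+1/d)}$\\ \hline
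DFOM, Lemma~\ref{cert} & any $s$ clean tasks & polynomial & $\sqrt{T(1/s+\Delta/d)}$\\ \hline
DFOM-S, random instances & any $s$ clean tasks & polynomial & $\sqrt{T(1/s+m/(sd))}$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
We activate one task at a time, as in \cite{mtomd}, whereas in \cite{yangli} all tasks predict simultaneously. Under our assumptions this change is necessary. With simultaneous predictions, give $s$ tasks the same basic instance and the same random labels. The learner's expected gain is zero, while $\E\|\Theta_S\|=\Omega(\sqrt{sT})$. The regret is then $\Omega(B\sqrt{sT})$, the rate of separate learning.
\end{remark}

\subsection{Efficient Tests}

By Corollary~\ref{equiv}, it remains to study Gaussian matrices. We use two standard facts. First, a Euclidean-valued Gaussian polynomial of degree $k$ has $L_p$ norm at most $p^{k/2}$ times its $L_2$ norm, for $p\ge2$ (hypercontractivity). Second, for i.i.d.\ matrices $J_1,\ldots,J_m$ with $n$ columns and $p\ge C\log(2mn)$, the matrix Rosenthal inequality \cite[Theorem A.1]{chen} gives
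\begin{equation}\label{rosenthal}
\Big\|\,\big\|\textstyle\sum_iJ_i^\top J_i\big\|^{1/2}\Big\|_{L_p}\le\sqrt m\,\|\E J_1^\top J_1\|^{1/2}+C\sqrt p\,\big\|\,\|J_1\|\,\big\|_{L_p}.
\end{equation}

\begin{lemma}\label{multi}
Let $Y_1,\ldots,Y_m\in\R^n$ be i.i.d.\ with $\E Y_1Y_1^\top\preceq I$. Let $F$ be a $q$-linear form on $\R^n$, $q\le4$, whose slots are divided into row and column slots. Let $M_F$ have entries $F(Y_{i_1},\ldots,Y_{i_q})$ at tuples of distinct indices, and zero elsewhere. For $O\subseteq[q]$, let $F_O$ be the coefficient matrix left after filling the slots outside $O$ with independent copies of $Y_1$. Then, for $p\ge C\log(2mn)$,
\[
\big\|\,\|M_F\|\,\big\|_{L_p}\le Cp^2\max_O\,m^{|O|/2}\,\big\|\,\|F_O\|\,\big\|_{L_p}.
\]
\end{lemma}

\begin{proof}
Color $[m]$ uniformly at random with $q$ colors. Keep the entries in which $i_l$ has color $l$ for every $l$. The average of the resulting matrix is $q^{-q}M_F$. So it suffices to treat a fixed coloring, in which different slots use independent samples.

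Choose a row slot and condition on the other slots. The matrix is a vertical stack of at most $m$ blocks $J(Y_i)$, where $J(Y)=\sum_eY(e)J^e$ is linear in $Y$. Since $\E YY^\top\preceq I$, we have $\E J(Y)^\top J(Y)\preceq\sum_e(J^e)^\top J^e$. Thus (\ref{rosenthal}) gives two terms. In one, the slot is indexed by the coordinates $e$, with a factor $\sqrt m$. In the other, it is filled with a single sample, with a factor $C\sqrt p$. Column slots are treated by transposition. Processing all $q$ slots and using Minkowski's inequality proves the claim.
\end{proof}

The next lemma combines three bounds. The first is folklore, and the second extends the fourth-moment certificate of \cite{barak}. For $j=1$, the third is due to Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt} up to a factor $d^\varepsilon$. We borrow their idea of expanding a Schatten norm by patterns of equal indices.

\begin{lemma}\label{cert}
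There is a polynomial-time computable $U(M)\ge\sigma_s(M)^2$ such that $U(\Gamma)=\Ot(d+s\Delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We give three computable bounds, each valid for every input, and let $U$ be their minimum. We estimate them on the input $\Gamma$. Put $p=C\log(dm/\delta)$, and write $X\lesssim x$ for $\|X\|_{L_p}\le p^Cx$. This relation is preserved by maxima over polynomially many variables. It implies $X=\Ot(x)$ with probability at least $1-\delta$.

Let $\psi_k$ be the orthonormal Hermite polynomial of degree $k$. The Hermite tensor
$\mathsf H_k(\gamma)=(k!)^{-1/2}\E_{\gamma'}(\gamma+\sqrt{-1}\,\gamma')^{\otimes k}$, with $\gamma'$ standard Gaussian,
satisfies $\ip{\mathsf H_k(\gamma)}{u^{\otimes k}}=\psi_k(\ip u\gamma)$ for unit $u$. Its second moment matrix is the projection onto symmetric tensors. Take a unit vector $u$ and $|S|=s$, and put $z_i=\ip u{\gamma^i}$. We must bound $\sum_{i\in S}z_i^2$.

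\emph{First bound.} Gershgorin's theorem gives
\[
\sigma_s^2\le\max_i\|\gamma^i\|^2+s\max_{i\ne l}|\ip{\gamma^i}{\gamma^l}|\lesssim d+s\sqrt d.
\]

\emph{Second bound.} View the tensors as vectors. By (\ref{rosenthal}),
\[
\sum_{i\le m}\psi_j(z_i)^2\le\Big\|\sum_i\mathsf H_j(\gamma^i)\mathsf H_j(\gamma^i)^\top\Big\|\lesssim m+d^j\le2m.
\]
Since $z^{2j}\le C(1+\psi_j(z)^2)$, H\"older's inequality yields a bound $\lesssim s(m/s)^{1/j}$ on $\sum_{i\in S}z_i^2$.

\emph{Third bound.} This is needed only when $s\ge\sqrt m$. Let $k=j+1$ and $n=d^k$, so that $d\le\sqrt n\le d^j\le m\le n$. Reshape $\mathsf H_k(\gamma^i)$ as a $d^j\times d$ matrix $Y_i$. Put $c_i=\sign\psi_k(z_i)$ for $i\in S$ and $c_i=0$ otherwise. Let $X=\sum_ic_iY_i$. Then $\sum_{i\in S}|\psi_k(z_i)|\le\|X\|$, and
\[
XX^\top\preceq\sum_{i\le m}Y_iY_i^\top+P,\qquad P=\sum_{i\ne l}c_ic_lY_iY_l^\top.
\]
Since $\E Y_iY_i^\top\preceq dI$, (\ref{rosenthal}) gives $\|\sum_iY_iY_i^\top\|\lesssim md+n\le2s\sqrt{mn}$. Next,
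\[
\|P\|^2\le\tr P^2=\sum_{i\ne l,\ i'\ne l'}c_ic_lc_{i'}c_{l'}F(Y_i,Y_l,Y_{i'},Y_{l'}),\qquad F(X_1,\ldots,X_4)=\tr(X_1X_2^\top X_3X_4^\top).
\]
We split this sum according to the number of distinct indices.
\begin{itemize}
\item \emph{Four.} Take slots $1,3$ as rows and slots $2,4$ as columns. This part equals $(c\otimes c)^\top M_F(c\otimes c)\le s^2\|M_F\|$. The coefficient matrix of $F$ is an $n^2\times n^2$ permutation matrix. Filling a slot with $Y$ multiplies the spectral norm by at most $\|Y\|_F\lesssim\sqrt n$. For $|O|\ge2$ this gives $m^{|O|/2}\|F_O\|\lesssim m^{|O|/2}n^{2-|O|/2}\le mn$. For $|O|\le1$ we have $\E\|F_O\|_F^2\le n^2$, so $\|F_O\|\lesssim n$. Lemma~\ref{multi} gives $\|M_F\|\lesssim mn$.
\item \emph{Three.} Fix one of the four possible coincidences and the repeated index $e$, and condition on $Y_e$. A bilinear form $F^e$ in the other samples remains. Its matrix is either $I_{d^j}\otimes Y_e^\top Y_e$ or a rearrangement of the entries of $Y_e\otimes Y_e$. In both cases $\|F^e\|\le\|Y_e\|_F^2$ and $\|F^e\|_F\le\sqrt m\|Y_e\|_F^2$. Lemma~\ref{multi} and hypercontractivity give, conditionally, $\|M_{F^e}\|\lesssim m\|F^e\|+\sqrt m\|F^e\|_F\le2m\|Y_e\|_F^2$. This part is at most $4s^2\max\|M_{F^e}\|\lesssim s^2mn$.
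\item \emph{Two.} This part is at most $2s^2\max_{i\ne l}\|Y_iY_l^\top\|_F^2\lesssim s^2mn$, because $\E\|Y_iY_l^\top\|_F^2\le d^jn$.
\end{itemize}
All these norms are computable in polynomial time and do not depend on $u$ or $S$. They bound $\|X\|^2$ by a quantity $\lesssim s\sqrt{mn}$. Finally, $|z|^k\le C(1+|\psi_k(z)|)$ and H\"older's inequality give
\[
\sum_{i\in S}z_i^2\le Cs\big(1+\|X\|/s\big)^{2/k}\lesssim s\sqrt d\,(\sqrt m/s)^{1/k}.\qedhere
\]
\end{proof}

\subsection{Matching Lower Bound}

We use moment matching in a hidden direction, as in \cite{dks}, and a low-degree calculation of the kind given in \cite{maowein,dhpt}.

\begin{lemma}\label{lowdeg}
Let $C\le\lambda\le\Delta$ with $C$ large enough. There is a density $\nu$ on $\R$ with the following property. Draw a uniform unit vector $u$. Given $u$, let $M$ have independent columns, each with law $\nu$ along $u$ and an independent standard Gaussian component on $u^\perp$. Then $\sigma_s(M)^2\ge s\Delta/\lambda$ with probability at least $1-e^{-s/4}$. Moreover, for the problem of distinguishing $M$ from $\Gamma$, every polynomial $f$ of degree at most $\lambda$ satisfies
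\[
|\E f(M)-\E f(\Gamma)|\le C\lambda^{-(j+1)/2}\sqrt{\operatorname{Var}f(\Gamma)}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt{\Delta/\lambda}\ge1$ and $\eta=4s/m$. Let $\phi_\alpha$ be the density of the equal mixture of $N(\pm\alpha,1)$. Let $\chi$ be the polynomial of degree at most $2j+1$, restricted to $[-1,1]$, whose moments of orders $0,\ldots,2j+1$ equal those of $\phi_\alpha$. It depends linearly on these moments, and the odd ones vanish. So $\chi$ is even and $|\chi|\le C\alpha^{2j}$. Define
\[
\nu=\phi+\eta(\phi_\alpha-\chi).
\]
Since $\eta\alpha^{2j}\le4\lambda^{-j}$ is small, $\nu$ is a density and $\nu\ge\eta\phi_\alpha$. Each column has component at least $\alpha$ in absolute value along $u$ with probability at least $2s/m$. A Chernoff bound proves the first claim.

The Hermite coefficients $\nu_l=\int\psi_l\nu$, $l\ge1$, vanish unless $l$ is even and $l\ge2j+2$. In that case $|\nu_l|\le C\eta\alpha^l$, because $\int\psi_l\phi_\alpha=\alpha^l/\sqrt{l!}$ and $\int_{-1}^1|\psi_l|\le C$. Let $u'$ be an independent copy of $u$. The projection of the likelihood ratio onto polynomials of degree at most $\lambda$ has squared norm
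\[
\sum_{l_1+\cdots+l_m\le\lambda}\E\ip u{u'}^{l_1+\cdots+l_m}\prod_i\nu_{l_i}^2
\le\Big(1+C\eta^2\sum_{k\ge j+1}(\alpha^4\lambda/d)^k\Big)^m.
\]
Here we used $\E\ip u{u'}^l\le(\lambda/d)^{l/2}$ for $l\le\lambda$. By the definition of $\Delta$, we have $\alpha^4\lambda/d\le1/\lambda$ and $m\eta^2(\alpha^4\lambda/d)^{j+1}\le16\lambda^{-j-1}$. So the squared norm is at most $1+C\lambda^{-j-1}$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowrank}]
A fixed $d\times s$ Gaussian matrix has expected norm $\Theta(\sqrt{d+s})$. Maximizing over $S$ adds $O(\sqrt{s\log m})$. So $\omega=\widetilde\Theta(B\sqrt{d+s})$, and Corollary~\ref{equiv} gives (a). Thresholding the function $U$ of Lemma~\ref{cert} is a test, which gives (b).

For (c), the assumed bound and (a) force $s\Delta\ge d^\varepsilon(d+s)$ for large $d$. Hence $\Delta\ge d^\varepsilon$, $s\Delta\ge d$ and $s\ge\sqrt d$. Theorem~\ref{lower}(b) with $\delta=1/d$ gives a test of level $\Ot(d^{-\varepsilon}B\sqrt{s\Delta})$. The matrix of Lemma~\ref{lowdeg} has $h(M)\ge d^{-\varepsilon/2}B\sqrt{s\Delta}$ with probability tending to one. The test therefore rejects $M$ and accepts $\Gamma$, each with probability tending to one.
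\end{proof}

\subsection{A Deterministic Variant}

DFOM calls its test many times. Also, for unit instances the condition $V_i\preceq vI$ with $v\approx T/d$ requires $T$ to be at least of order $d$. When clean instances are random, an explicit matrix potential of the type used in \cite{foster} avoids both drawbacks. The losses remain adversarial.

Let $\eta=1/(8\sqrt{T+mv})$, $\kappa=(v/T)\log(2mT/\delta)$ and $\epsilon=B/m$. Let $n_i$ count the accepted rounds of task $i$, and let $n=\sum_in_i$. Define
\[
N=\begin{pmatrix}0&\eta Z\\ \eta Z^\top&-16\eta^2\operatorname{diag}(n_1,\ldots,n_m)\end{pmatrix},\qquad
\Phi=\frac{\tr\exp N}{(d+m)(1+8\eta^2\kappa)^n}.
\]
In round $t$ write $\bar x=(x_t,0)$, $\bar e=(0,e_{i_t})$ and $X=\bar x\bar e^\top+\bar e\bar x^\top$. The server discards the round if $\|x_t\|>1$, if $n_{i_t}=T$, or if $\bar x^\top(\exp N)\bar x>\kappa\tr\exp N$. Otherwise it forecasts by Lemma~\ref{defend} with
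\[
\lambda=\frac1m,\qquad b=\frac{\eta\tr(X\exp N)}{(d+m)(1+8\eta^2\kappa)^{n+1}}.
\]
Reports are clipped as before, and the updates (\ref{local}) are unchanged. We call this algorithm DFOM-S. Where DROM caps the loss of an example, DFOM-S caps its leverage on the shared structure.

\begin{thm}\label{spectral}
Fix $H$ in advance. In place of $V_i\preceq vI$, assume that on clean rounds $\|x_t\|\le1$ and $\E\exp(T\ip u{x_t}^2/v)\le2$ for all unit $u$, conditionally on the past and on $i_t$. Then, with probability at least $1-2\delta$, DFOM-S satisfies
\[
\Reg_m\le CB\sqrt{T+mv}\,\log(dmT/\delta).
\]
\end{thm}

\begin{proof}
An accepted round adds $J=\eta r_tX-16\eta^2\bar e\bar e^\top$ to $N$. Since $\eta\le1/8$, we have $\|J\|\le1$ and
\[
J^2\preceq8\eta^2X^2+512\eta^4\bar e\bar e^\top\preceq8\eta^2\bar x\bar x^\top+16\eta^2\bar e\bar e^\top.
\]
Thus $\exp J\preceq I+J+J^2\preceq I+\eta r_tX+8\eta^2\bar x\bar x^\top$. By the Golden--Thompson inequality and the leverage cap, $\Phi$ increases by at most $r_tb$. Lemma~\ref{defend} then shows that $\Phi+\frac1m\sum_iK_i\le2$ throughout. In particular $K_i\le2m$. Since $\lambda_{\max}(N)\ge\eta\|Z\|-16\eta^2T$, we also get
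\[
\|Z\|\le\eta^{-1}\log(2d+2m)+16\eta T+8\eta\kappa mT\le C\sqrt{T+mv}\,\log(dmT/\delta).
\]

The ratio $\bar x^\top(\exp N)\bar x/\tr\exp N$ equals $x_t^\top\rho x_t$, where $\rho\succeq0$ is determined by the past and has trace at most $1$. On a clean round, Jensen's inequality gives $\E\exp(Tx_t^\top\rho x_t/v)\le2$. By Markov's inequality and a union bound, no clean round is discarded, with probability at least $1-\delta$.

On clean rounds the conditional mean of $x_tx_t^\top$ is at most $(v/T)I$. The matrix Freedman inequality \cite{tropp} gives $\|\sum_{i\in H}V_i\|\le C(mv+\log(d/\delta))$ with probability at least $1-\delta$. Moreover,
\[
\sum_{i\in H}\big((w^i)^\top V_iw^i\big)^{1/2}\le\|W\|_*\Big\|\sum_{i\in H}V_i\Big\|^{1/2}.
\]
Indeed, the left side is a seminorm in $W$, and for rank-one $W$ the inequality is Cauchy--Schwarz. Summing Lemma~\ref{bet} over any $S\subseteq H$, with $n_{w^i}\le B\sqrt T$ inside the logarithm, completes the proof.
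\end{proof}

\section{Conclusion}

For every symmetric model of task relatedness, robust online multi-task learning is as hard as refuting related groups in a Gaussian matrix, up to logarithmic factors in regret and polynomial factors in time. Any new certification algorithm therefore gives a learner for adversarial data, and any hardness result for certification limits all efficient learners. For low-rank structure, a constant fraction of clean tasks keeps the full benefit of sharing in polynomial time. Our computational lower bounds are conditional, and the general reduction is not meant as a practical algorithm. The optimal polynomial-time rate with fewer than $d$ examples per task, and the setting without a trusted server, remain open.

\end{document}
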